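\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Ut}{\widetilde{\mathcal U}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Prior Information for\\ Convex Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times n$ matrix of rank $r=o(n)$ has $d=r(2n-r)$ degrees of freedom, and nuclear norm minimization recovers it from about $3d$ Gaussian measurements. Estimates of its singular subspaces can lower this number. We ask for the largest saving that prior information of any kind can bring, when the decoder may use it to build any convex regularizer. For a rotationally invariant random matrix and $Rd$ nats of prior information, we prove that $(3-2\tanh R)d$ measurements are asymptotically necessary and sufficient for rank-consistent recovery. This means exact recovery in which the solution keeps rank $r$ when the data constraint is slightly relaxed. The optimum is attained by a quantized column space together with a weighted nuclear norm. If only exact recovery is demanded, we determine the required rate within a factor of four in general, and up to a doubly exponentially small error at high rates.
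\end{abstract}

\begin{IEEEkeywords}
Convex regularization, Matrix sensing, Strong converse, Subspace prior information.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ollaborative} filtering, seismic interpolation and channel estimation all require finding a matrix $X\in\R^{n\times n}$ of small rank $r$ from linear measurements $y=\A(X)\in\R^m$. The usual decoder chooses a convex function $f$ and solves
\begin{equation}\label{eq:P}
\mathsf P_f(\varepsilon):\qquad \min_Z f(Z)\quad\text{s.t.}\quad\|\A(Z)-y\|_2\le\varepsilon .
\end{equation}
For Gaussian $\A$ and $r=o(n)$, the nuclear norm $f=\|\cdot\|_*$ has its phase transition at $m\approx3d$, where $d=r(2n-r)$ \cite{ALMT,CR}.

One often knows something about $X$ beforehand. In \cite{Aravkin,EYW,DAH}, this knowledge consists of estimates of the column and row spaces, and it enters \eqref{eq:P} through weights. With an estimate $\Ut$ of the column space alone, the regularizer is
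\begin{equation}\label{eq:fw}
f_{\Ut,w}(Z)=\big\|(wP_{\Ut}+P_{\Ut^\perp})Z\big\|_* .
\end{equation}

\subsection{Motivations and Conjectures}
Daei, Amini and Haddadi \cite{DAH} seek the weights that minimize the number of measurements, and ask how far the analogy with support information in compressed sensing extends. Two choices precede the tuning of any weight: that the information is a subspace, and that the regularizer is a weighted nuclear norm. Neither is forced. We could instead be told the signs of some entries, a basis in which the factors are compressible, or a list of candidate matrices, and we could design a convex function for the purpose.

Mutual information puts all these options on one scale. A natural conjecture is that, nat for nat, none of them beats a subspace estimate used through \eqref{eq:fw}. We prove this for rank-consistent recovery, and we prove an approximate form for exact recovery.

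\subsection{Notation}
We write $p=n-r$, so that $d=2pr+r^2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, distances are Euclidean, and $\mathbb B$ is the spectral unit ball of $\R^{p\times p}$. Orthogonal projections are denoted by $P$. The letter $G$ denotes a matrix with independent standard normal entries, of size $p\times p$ unless stated otherwise. Logarithms are natural. Limits are taken as $n\to\infty$ with $1\le r=o(n)$. Error terms may depend on fixed parameters, but they are uniform in $f$ and $X$.

\subsection{Contributions}
For $1<\rho<3$, define
\begin{equation}\label{eq:R}
R^\star(\rho)=\frac12\log\frac{5-\rho}{\rho-1},\qquad
R_0(\rho)=\max\Big\{R^\star(\rho)-6e^{-\frac1{4(\rho-1)}},\ \frac14\log\frac2{\rho-1}\Big\}.
\end{equation}
The equation $R=R^\star(\rho)$ is equivalent to $\rho=3-2\tanh R$.
\begin{enumerate}
\item \textit{The exact value of prior information}: Rank-consistent recovery from $\rho d$ measurements requires $R^\star(\rho)d$ nats, whatever the nature of the information and whatever the convex regularizer. No symmetry, homogeneity or computability of the regularizer is assumed.
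\item \textit{Optimality of subspace priors}: This rate is attained by quantizing the column space and using \eqref{eq:fw} with an explicit weight.
\item \textit{The best possible success fraction}: The largest fraction of rank $r$ matrices that one convex function recovers rank-consistently from $\rho d$ measurements is $e^{-R^\star(\rho)d+o(d)}$.
\item \textit{Exact recovery}: Without rank consistency, the converse statements hold with $R_0$ in place of $R^\star$. Whether they hold with $R^\star$ itself is left open.
\end{enumerate}

\subsection{Intuition}
The subdifferentials of a strictly convex function at different points are disjoint, so together they have Gaussian measure at most one. If $f$ recovers $X$ from few measurements, a multiple of $\partial f(X)$ lies close to a typical Gaussian matrix. This also forces $f$ to be strongly curved along the rank $r$ manifold, so that $\partial f(X)$ moves quickly with $X$. Each recovered region of the manifold therefore uses up a definite share of the Gaussian measure. For a Gaussian of variance $\theta^2<1$, this accounting gives
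\[
(\text{recovered fraction})\cdot\exp\Big(d\Big[\frac12-\log\theta+\Lambda(\theta)-\frac{\rho-1}{2\theta^2}\Big]\Big)\le e^{o(d)},
\]
where $\Lambda$ is a logarithmic potential of the semicircle law. A suitable $\theta$ turns the bracket into $R^\star(\rho)$.

\subsection{Applications}
\begin{itemize}
\item \textit{Limited feedback}. Multi-antenna systems commonly feed back a subspace from a finite codebook \cite{Love}. In our Gaussian model, no other message of the same length helps a rank-consistent convex decoder more.
\item \textit{Learned regularizers}. A convex regularizer trained on earlier data is a function of that data. Its gain is thus limited by the mutual information between the data and the current matrix.
\end{itemize}

\subsection{Roadmap}
Section \ref{sec:pre} fixes the model and the geometry. Section \ref{sec:main} states the threshold, and Section \ref{sec:opt} gives the scheme that attains it. Section \ref{sec:rel} discusses earlier work, Section \ref{sec:lem} collects the main tools, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

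\section{Preliminaries}\label{sec:pre}
\subsection{Signal Model and Notions of Success}
Fix $K>1$. Let $\M$ be the manifold of rank $r$ matrices whose nonzero singular values lie in $(1,K)$. Let $\mu$ be the law of $X=UCV^T$, where the three factors are independent, $U$ and $V$ are uniform orthonormal $n\times r$ frames, and $C$ is uniform on the set $\mathcal S$ of $r\times r$ matrices with singular values in $(1,K)$. The operator $\A$ has independent standard normal entries. Convex functions are finite-valued.

\begin{defn}
The function $f$ recovers $X$ \emph{exactly} if $X$ is the unique solution of $\mathsf P_f(0)$. The recovery is \emph{rank-consistent} if, in addition, all solutions of $\mathsf P_f(\varepsilon)$ have rank $r$ for all sufficiently small $\varepsilon>0$.
\end{defn}
The second notion is a noiseless form of the consistency studied in \cite{Bach,VPF}. For fixed $\eta\in(0,1)$, let $\K_f^{\rm ex}$ and $\K_f^{\rm rc}$ be the sets of $X\in\M$ for which the respective event has probability at least $\eta$ over $\A$.

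\begin{defn}
A \emph{scheme of rate $R$} consists of a random variable $S$ with $I(X;S)\le Rd$ and a measurable family of convex functions $f_S$. Here $X\sim\mu$, the pair $(X,S)$ is independent of $\A$, and the decoder uses $f_S$ in \eqref{eq:P}. The scheme is \emph{digital} if $S$ takes at most $e^{Rd}$ values.
\end{defn}

\subsection{Convex Functions on a Manifold}
Let $\N$ be a smooth submanifold of a Euclidean space, with tangent space $T$ at $X$. For $W\in T^\perp$, let $\II_W$ be the second fundamental form in the direction $W$, viewed as a symmetric operator on $T$.

In any chart, the restriction of a convex $f$ to $\N$ is locally a convex function minus a quadratic. By Alexandrov's theorem \cite[Sec.~5.5]{AGS}, at almost every $X$ it has a second-order expansion, and its gradient is differentiable at $X$ relative to the set where the gradient exists. We call such points \emph{regular}, and write $E=\nabla f\in T$ and $H=\nabla^2f$ for the Riemannian gradient and Hessian. If $Y\in\partial f(X)$, then $X$ minimizes $f-\langle Y,\cdot\rangle$ on $\N$. Hence, at a regular point,
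\begin{equation}\label{eq:sub}
\partial f(X)=E+\C\ \text{ with }\C\subseteq T^\perp,\qquad H\succeq\II_W\ \text{ for all }W\in\C .
\end{equation}

Now take $\N=\M$ and $X=U\Sigma V^T$. Identify $T^\perp$ with $\R^{p\times p}$ through $W\mapsto U_\perp WV_\perp^T$. Near $X$, the manifold is the graph that assigns the normal vector $D_1(\Sigma+D_0)^{-1}D_2^T$ to the tangent vector $UD_0V^T+U_\perp D_1V^T+UD_2^TV_\perp^T$. For $Z_1,Z_2\in\R^{p\times r}$, put
\[
\iota(Z_1,Z_2)=U_\perp Z_1\Sigma^{1/2}V^T+U\Sigma^{1/2}Z_2^TV_\perp^T .
\]
Then $\iota^*\iota\succeq I$, and the quadratic form of $\iota^*\II_W\iota$ is $2\tr(Z_1^TWZ_2)$. That is,
\[
\iota^*\II_W\iota=\B(W):=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}\otimes I_r,\qquad\|\B(W)\|_F=\sqrt{2r}\,\|W\|_F .
\]
For a regular $X$ and $t>0$, define
\[
u_t=t\|E\|_F,\qquad\Delta_t=\Ex\dist^2(G,t\C),\qquad Q_t=t\,\iota^*H\iota/\sqrt p .
\]
By \eqref{eq:sub} and the triangle inequality, respectively,
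\begin{align}
Q_t&\succeq\B(W/\sqrt p)&&\text{for }W\in t\C,\label{eq:Q}\\
\sqrt{\Delta_{t'}}&\le(1+n^{-2})\sqrt{\Delta_t}+n^{-1}&&\text{for }t\le t'\le(1+n^{-2})t.\label{eq:win}
\end{align}

\subsection{Probabilistic Tools}
A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. For probability measures $\pi_1,\pi_2$ and an event $\mathcal E$, data processing for relative entropy gives
\begin{equation}\label{eq:dp}
\pi_1(\mathcal E)\log\frac1{\pi_2(\mathcal E)}\le D(\pi_1\|\pi_2)+\log2 .
\end{equation}

If $m\ge d$, then $\A$ is almost surely injective on $T$. For $E\in T$, let $\nu_0$ be the least-norm solution of $P_T\A^*\nu=E$. It is the only solution in $\A(T)$. By \cite[Sec.~2.2]{CR},
\begin{equation}\label{eq:ls}
\A^*\nu_0\ \text{ has the law of }\ E+\|E\|_F\,\chi^{-1}G,
\end{equation}
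where $\chi^2$ is chi-squared with $m-d+1$ degrees of freedom and independent of $G\in T^\perp$.

\section{The Measurement Threshold for Arbitrary Prior Information}\label{sec:main}
Throughout, $m/d\to\rho\in(1,3)$. We abbreviate the quantities in \eqref{eq:R} to $R^\star$ and $R_0$.

\begin{thm}\label{thm:rate}
\begin{enumerate}
\item[(a)] If $R>R^\star$, some digital scheme of rate $R$ achieves rank-consistent recovery with probability tending to one. Its message is an $r$-dimensional subspace and its regularizer is \eqref{eq:fw}.
\item[(b)] If $R<R^\star$, every scheme of rate $R$ achieves rank-consistent recovery with probability at most $R/R^\star+o(1)$. For digital schemes this probability tends to zero.
\item[(c)] Part (b) holds for exact recovery, with $R_0$ in place of $R^\star$.
\end{enumerate}
\end{thm}
The converse follows from a statement about a single convex function.

\begin{thm}\label{thm:frac}
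With suprema over all convex functions $f:\R^{n\times n}\to\R$,
\[
\sup_f\mu(\K_f^{\rm rc})=e^{-R^\star d+o(d)},\qquad
e^{-R^\star d-o(d)}\le\sup_f\mu(\K_f^{\rm ex})\le e^{-R_0d+o(d)}.
\]
\end{thm}
\noindent Proof of both theorems. See Appendix \ref{app:thm}.

\begin{rem}[The gap for exact recovery]
Since $(5-\rho)(\rho-1)\le4$, we have $R_0\ge R^\star/4$. Also, $R^\star-R_0\le6\exp(-(1+e^{2R^\star})/16)$. In particular, $o(d)$ nats cannot lower the threshold $3d$ for any convex regularizer, under either notion of success.
\end{rem}

\begin{rem}[The parallel with compressed sensing]
For $k\ll N$, $\ell_1$ minimization needs about $2k\log(N/k)$ measurements for a $k$-sparse vector in $\R^N$ \cite{ALMT}. Revealing a random superset of the support of size $N'\gg k$ conveys about $k\log(N/N')$ nats, and saves two measurements per nat to leading order. The curve $3-2\tanh R$ starts with the same slope. For matrices the return then diminishes, and $m/d$ stays above one at every finite rate.
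\end{rem}

The upper bounds in Theorem \ref{thm:frac} are proved in two steps. The first turns success into a condition on the subdifferential. The second shows that this condition is rarely met.

\begin{prop}\label{prop:nec}
Put $a=\rho-1$. Almost every $X\in\K_f^{\rm ex}$ admits $t>0$ with
\begin{equation}\label{eq:budget}
u_t^2+\Delta_t\le ad+o(d).
\end{equation}
For almost every $X\in\K_f^{\rm rc}$, one can also require $\Delta_t=O(1)$.
\end{prop}
\noindent Proof. See Appendix \ref{app:nec}.

\begin{prop}\label{prop:vol}
Let $\K\subseteq\M$ be a set of regular points, each admitting $t>0$ with \eqref{eq:budget}. Then $\mu(\K)\le e^{-R_0d+o(d)}$. If these $t$ also satisfy $\Delta_t=o(d)$, then $\mu(\K)\le e^{-R^\star d+o(d)}$.
\end{prop}
\noindent Proof. See Appendix \ref{app:vol}.

\section{How to Choose the Prior Information and the Weight}\label{sec:opt}
Call two $r$-dimensional subspaces \emph{$s$-close} if the sines of all their principal angles are at most $s$.

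\begin{prop}\label{prop:ach}
Fix $s\in(0,1)$ and an $r$-dimensional subspace $\Ut$, and let $w^2=s/(1+s)$.
\begin{enumerate}
\item[(a)] Suppose $\rho>1+4s/(1+s)$. If the column space of $X$ is $s$-close to $\Ut$, then $f_{\Ut,w}$ recovers $X$ rank-consistently with probability $1-o(1)$.
\item[(b)] A uniform $r$-dimensional subspace is $s$-close to $\Ut$ with probability at least $s^{d/2}e^{-o(d)}$.
\end{enumerate}
\end{prop}
\noindent Proof. See Appendix \ref{app:ach}.

The optimal scheme at rate $R$ is therefore as follows. Draw a codebook of $\lfloor e^{Rd}\rfloor$ uniform subspaces and take $s$ slightly above $e^{-2R}$. Send a codeword that is $s$-close to the column space, and decode with $w^2=s/(1+s)$. Nothing need be spent on the row space. Table \ref{tab} evaluates the formulas.

\begin{table}[h]
\centering
\caption{Limiting angle and weight of the scheme, and rates in nats per degree of freedom.}\label{tab}
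\begin{tabular}{|c|c|c|c|c|}\hline
$m/d$&$\arcsin s$&$w$&$R^\star$&$R_0$\\\hline
2.5&$36.9^\circ$&0.612&0.255&0.072\\
2&$19.5^\circ$&0.500&0.549&0.173\\
1.5&$8.2^\circ$&0.354&0.973&0.347\\
1.1&$1.5^\circ$&0.158&1.832&1.339\\
1.05&$0.7^\circ$&0.112&2.185&2.144\\\hline
\end{tabular}
\end{table}

\section{Related Works and Key Differences}\label{sec:rel}
In \cite{Aravkin}, weighted nuclear norms are used to exploit subspace estimates. In \cite{EYW}, they are analyzed through the restricted isometry property. The weight $w^2=s/(1+s)$ is due to that paper, where it is applied on both sides and optimizes a sufficient condition. That paper also notes that an inexact prior leaves order $nr$ degrees of freedom. In \cite{DAH}, the weights are chosen through an estimate of the statistical dimension, and \cite{Multi} allows one weight per direction. Inexact side information is studied for matrix completion in \cite{YM} and for sparse vectors in \cite{Mota}.

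Optimization over convex regularizers also has precedents. In \cite{TGV}, the nuclear norm is shown to be optimal for criteria based on restricted isometry constants. In \cite{CM}, a barrier is proved for convex penalties in high-dimensional regression. Our results differ from these works in three ways.
\begin{itemize}
\item The form of the prior information is optimized, as well as the decoder.
\item The converse bounds the measure of the recovered set on the exponential scale. This is what makes it applicable to arbitrary prior information.
\item For rank-consistent recovery, the necessary and sufficient conditions match.
\end{itemize}

Several ingredients are borrowed. The least-squares certificate is analyzed in \cite{CR}, and its connection with model consistency comes from \cite{Bach,VPF}. Integrating a Gaussian density over a gradient map on the normal bundle is Brendle's form of the Alexandrov--Bakelman--Pucci method \cite{Brendle}. Lemma \ref{lem:area} adds one coordinate to that map, because the scale $t$ may vary arbitrarily with $X$. The entropy identity behind Lemma \ref{lem:thick} is the one behind Talagrand's transportation inequality \cite{Tal}. Random Grassmannian codebooks are standard \cite{Dai}. The main new tool is the determinant bound of Lemma \ref{lem:det}.

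\section{Useful Lemmas}\label{sec:lem}
\subsection{The Gaussian Measure of All Subdifferentials}
\begin{lem}\label{lem:area}
Let $\N$ be a $k$-dimensional smooth submanifold of a subspace $\mathbb V\subseteq\R^{n\times n}$. Let $f$ be convex and $q$ strictly convex on $\mathbb V$. Suppose that $q|_\N$ is smooth and that $\|X\|_F,|q(X)|\le n^2$ on $\N$. Put $F_t=tf+q$ and $M=\nabla^2F_t-\theta\,\II_G$, where $\theta>0$ and $G$ is standard Gaussian in the normal space of $\N$ in $\mathbb V$. Then
\[
\int_\N\int_0^\infty\frac{e^{-\|\nabla F_t\|_F^2/2\theta^2}}{(2\pi\theta^2)^{k/2}}\,
\Ex\Big[\det(M|_{E^\perp})\,1_{\{\nabla F_t+\theta G\in\partial F_t(X)\}}\Big]\,t\|E\|_F^2\,dt\,dX\le2n^2(1+\theta n),
\]
where $M|_{E^\perp}$ is the compression of $M$ to $T\cap E^\perp$.
\end{lem}
\noindent Proof. See Appendix \ref{app:area}.

We use this lemma in two cases.
\begin{itemize}
\item The \emph{full case} has $\N=\M$, $k=d$, $\mu_\N=\mu$ and $\iota_\N=\iota$.
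\item In the \emph{slice case} we fix the row space. Then $\mathbb V=\{ZV^T:Z\in\R^{n\times r}\}$, the set $\N=\M\cap\mathbb V$ is open in $\mathbb V$, and $k=nr$. We let $\mu_\N$ be the conditional law of $X$, and $\iota_\N=\iota(\cdot,0)$.
\end{itemize}
For fixed $0<\epsilon<1<\kappa$ and a symmetric $N\times N$ matrix $M$, let
\[
\Phi(M)=\sum_i\log\min\{\max\{\lambda_i(M),\epsilon\},\kappa\}.
\]
This function is monotone in the semidefinite order. By the Hoffman--Wielandt inequality, it is $(\sqrt N/\epsilon)$-Lipschitz.

\begin{lem}\label{lem:dens}
In both cases, every symmetric operator $M\succeq\epsilon\sqrt p\,I$ on $T$ and every nonzero $E\in T$ satisfy
\[
(2\pi)^{-k/2}\det(M|_{E^\perp})\ge\frac{d\mu_\N}{dX}\,\exp\Big(\frac k2+\Phi\big(\iota_\N^*M\iota_\N/\sqrt p\big)-o(d)\Big).
\]
\end{lem}
\noindent Proof. See Appendix \ref{app:dens}.

\subsection{Matrices that Dominate a Random Matrix}
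For $\theta=2z/(1+z^2)$ with $0\le z<1$, the logarithmic potential of the semicircle law gives
\begin{equation}\label{eq:Lam}
\Lambda(\theta):=\int_{-2}^2\log(2-\theta x)\frac{\sqrt{4-x^2}}{2\pi}\,dx=\log\frac2{1+z^2}+\frac{z^2}2 .
\end{equation}
The next lemma says that, among all matrices that nearly dominate $\B(G/\sqrt p)$, the matrix $2I$ is asymptotically extremal for the determinant.

\begin{lem}\label{lem:det}
Fix $\theta\in[0,1)$ and $\epsilon\in(0,\frac12)$. There are $\kappa>1$ and $c>0$ with the following property. Let $Q$ be symmetric and $\mathcal W=\{W:\B(W)\preceq Q\}$. If $\Ex\dist^2(G/\sqrt p,\mathcal W)=O(r)$, then for large $n$, with probability at least $1-e^{-cn^2}$,
\[
\Phi\big(Q+\epsilon I-\theta\B(G/\sqrt p)\big)\ge d\,(\Lambda(\theta)-\epsilon).
\]
\end{lem}
\noindent Proof. See Appendix \ref{app:det}.

\subsection{Thickening a Convex Set}
A convex set can be close to a Gaussian matrix and still have measure zero. A small enlargement repairs this.

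\begin{lem}\label{lem:thick}
Fix $0<\xi<\theta<1$, and put
\[
c_\theta=\max_{j\ge1}j\theta^{2j-2},\qquad
\beta=\max\Big\{\frac1{2\theta^2},\ \frac12+2c_\theta\log\frac\theta\xi\Big\}.
\]
If $\C\subseteq\R^{p\times p}$ is closed and convex and $\Delta=\Ex\dist^2(G,\C)=O(d)$, then
\[
\mathbb P\{\theta G\in\C+3\xi\sqrt p\,\mathbb B\}\ge e^{-\beta\Delta-o(d)}.
\]
\end{lem}
\noindent Proof. See Appendix \ref{app:thick}.

\section{Conclusion}\label{sec:con}
With $Rd$ nats of optimally chosen prior information, rank-consistent convex matrix sensing needs $(3-2\tanh R)d$ Gaussian measurements. A subspace estimate and a weighted nuclear norm attain this value, so neither richer information nor a more elaborate convex program can improve on them. The exact rate without rank consistency remains open, as do the cases of rectangular matrices and of rank proportional to $n$.

\appendix[Proofs of the Lemmas and Main Results]

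\subsection{Proof of Lemma \ref{lem:area}}\label{app:area}
Let $\Omega$ be the set of triples $(X,t,W)$ such that $X$ is regular, $E\ne0$, $t>0$, $W\in T^\perp$, and $Y:=\nabla F_t(X)+W\in\partial F_t(X)$. Define
\[
\Psi(X,t,W)=(Y,\ell)\in\mathbb V\times\R,\qquad\ell=\langle Y,X\rangle-q(X).
\]

\textit{Injectivity.} Suppose $\Psi(X,t,W)=\Psi(X',t',W')$, with $f(X')\le f(X)$ without loss of generality. Then
\[
F_t(X')-\langle Y,X'\rangle=tf(X')-\ell\le tf(X)-\ell=F_t(X)-\langle Y,X\rangle .
\]
The point $X$ is the unique minimizer of $F_t-\langle Y,\cdot\rangle$, so $X'=X$. The tangent and normal parts of $Y$ then give $t'=t$ and $W'=W$.

\textit{Jacobian.} Use a local orthonormal frame of the normal bundle. The tangent part of $dY$ is $M_W\,dX+E\,dt$, where $M_W=\nabla^2F_t-\II_W$ is positive semidefinite by \eqref{eq:sub}. The normal part is $dW$ plus a term linear in $dX$. Finally,
\[
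d\ell-\langle X,dY\rangle=\langle Y-\nabla q,dX\rangle=t\langle E,dX\rangle .
\]
The absolute Jacobian is therefore
\[
\left|\det\begin{bmatrix}M_W&E\\tE^T&0\end{bmatrix}\right|=t\|E\|_F^2\det(M_W|_{E^\perp}).
\]

The change of variables formula holds for injective, approximately differentiable maps \cite[Sec.~5.5]{AGS}. Apply it to the $N(0,\theta^2I)$ density of $Y$ multiplied by the indicator of $|\ell|\le n^2(1+\|Y\|_F)$. The indicator equals one on $\Psi(\Omega)$, and the product has total integral at most $2n^2(1+\theta n)$. Splitting the density into its tangent and normal factors gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:dens}}\label{app:dens}
Let $j=2$ in the full case and $j=1$ in the slice case, so that $k=jpr+r^2$. Parametrize $X$ by its column space, its row space if $j=2$, and $C$. The Jacobian is $(\det\Sigma)^{jp}$. Hence
\[
\frac{d\mu_\N}{dX}=\big(|\mathcal S|\,v^j(\det\Sigma)^{jp}\big)^{-1},\qquad v=\prod_{i=1}^r\frac{\omega_{n-i+1}}{\omega_i},\qquad\omega_i=\frac{2\pi^{i/2}}{\Gamma(i/2)},
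\]
where $v$ is the volume of the Grassmannian. Stirling's formula gives $\log v=\frac{pr}2\log\frac{2\pi e}p+O(r^2\log\frac{en}r+r\log n)$, and the error is $o(d)$. The spectral ball of radius $4\sqrt r$ in $\R^{r\times r}$ has Gaussian measure, and hence volume, at least $\frac12$. Since $\mathcal S$ contains a spectral ball of fixed radius, $|\mathcal S|\ge(c_K/r)^{r^2/2}\ge(2\pi e/p)^{r^2/2}$ for large $n$. Thus
\begin{equation}\label{eq:dens}
\frac{d\mu_\N}{dX}\le\Big(\frac p{2\pi e}\Big)^{k/2}(\det\Sigma)^{-jp}e^{o(d)}.
\end{equation}

Extend $\iota_\N$ to a bijection $\hat\iota$ onto $T$ by adding the isometry $D_0\mapsto UD_0V^T$. Then $\hat\iota^*\hat\iota\succeq I$ has determinant $(\det\Sigma)^{jp}$. With $\hat M=\hat\iota^*M\hat\iota/\sqrt p\succeq\epsilon I$, interlacing gives
\[
\det(M|_{E^\perp})\ge\frac{\det M}{\|M\|}\ge p^{(k-1)/2}(\det\Sigma)^{-jp}\,\frac{\det\hat M}{\|\hat M\|}.
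\]
The matrix $\iota_\N^*M\iota_\N/\sqrt p$ is a compression of $\hat M$ of codimension $r^2$. By interlacing again,
\[
\log\frac{\det\hat M}{\|\hat M\|}\ge\Phi\big(\iota_\N^*M\iota_\N/\sqrt p\big)-\log\kappa+r^2\log\epsilon .
\]
Together with \eqref{eq:dens}, these bounds prove the lemma. \qed

\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}
\textit{Step 1: Majorization.} Let $A,B$ be independent Haar orthogonal matrices, and put $W(x)=A\diag(x)B^T$ for $x\in\R^p$. We may write $G/\sqrt p=W(\sigma)$, where the decreasingly ordered singular values $\sigma$ are independent of $(A,B)$. Let $\bar\sigma=\Ex\sigma$. Then $\bar\sigma_1\le2$ and $\Ex\|\sigma-\bar\sigma\|_2^2\le1$. In particular, the empirical law of $\bar\sigma$ converges to the quarter-circle law on $[0,2]$.

The function $\psi(x)=\Ex\dist(W(x),\mathcal W)$ is convex and invariant under signed permutations. If $|x|$ is weakly majorized by $\bar\sigma$, then $x$ is a convex combination of signed permutations of $\bar\sigma$. For such $x$, Jensen's inequality gives
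\begin{equation}\label{eq:maj}
\psi(x)\le\psi(\bar\sigma)\le\Ex\psi(\sigma)=O(\sqrt r).
\end{equation}

\textit{Step 2: Moving a block of singular values to the edge.} Fix $b\in(2\theta,2)$. For some fixed $\delta>0$ and all large $n$, we have $\bar\sigma_i\ge b$ for $i\le i_0:=\lfloor\delta p\rfloor$. Partition $\{1,\dots,p\}$ into a bounded number of intervals $\mathcal I_j$ of length at most $(1-\theta)i_0$. Define
\[
a_j^+=b-\theta\max_{\mathcal I_j}\bar\sigma_i>0,\qquad a_j^-=b+\theta\min_{\mathcal I_j}\bar\sigma_i,\qquad x^{j\pm}=\theta\bar\sigma\pm a_j^\pm1_{\mathcal I_j}.
\]
All entries of $|x^{j\pm}|$ are at most $b$. The sum of the $l$ largest is therefore at most
\[
\min\Big\{lb,\ b|\mathcal I_j|+\theta\sum_{i\le l}\bar\sigma_i\Big\}\le\sum_{i\le l}\bar\sigma_i,
\]
where we use the first term for $l\le i_0$ and the second for $l>i_0$. So \eqref{eq:maj} applies to $x^{j\pm}$.

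Let $D^{j\pm}=W(x^{j\pm})-P_{\mathcal W}W(x^{j\pm})$, and let $\Xi=\sum_{j,\pm}|\B(D^{j\pm})|$, with the matrix absolute value. Then $\Ex\|\Xi\|_F=O(r)$, and $Q+\Xi\succeq\B(W(x^{j\pm}))$ for all $j$ and both signs. Put
\[
M=Q+\Xi+\epsilon I-\theta\B(W(\bar\sigma)),\qquad J_j=\B(W(1_{\mathcal I_j})).
\]
We obtain
\begin{equation}\label{eq:two}
M\succeq\epsilon I+a_j^+J_j,\qquad M\succeq\epsilon I-a_j^-J_j .
\end{equation}
A convex combination of these gives $M\succeq\epsilon I$.

\textit{Step 3: Inertia and Fischer's inequality.} The ranges of the $J_j$ form an orthogonal decomposition of $\R^{2pr}$. On its range, $J_j$ has eigenvalues $\pm1$, each with multiplicity $r|\mathcal I_j|$. Let $N_j\preceq\epsilon^{-1}I$ be the compression of $M^{-1}$ to that range. The matrices $N_j^{1/2}J_jN_j^{1/2}$ and $M^{-1/2}J_jM^{-1/2}$ have the same nonzero eigenvalues. By \eqref{eq:two}, these lie in $[-1/a_j^-,1/a_j^+]$.

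Replacing $N_j$ by $N_j+\kappa^{-1}I$ changes the first matrix by at most $e_\kappa=2(\epsilon\kappa)^{-1/2}+\kappa^{-1}$ in norm. By Sylvester's law of inertia, exactly half of the eigenvalues of the new matrix are positive. Taking absolute determinants,
\[
\det(N_j+\kappa^{-1}I)\le\big[(1/a_j^++e_\kappa)(1/a_j^-+e_\kappa)\big]^{r|\mathcal I_j|}.
\]
Now use $\min\{x,\kappa\}\ge(x^{-1}+\kappa^{-1})^{-1}$, followed by Fischer's inequality:
\[
\Phi(M)\ge-\log\det(M^{-1}+\kappa^{-1}I)\ge-r\sum_j|\mathcal I_j|\log\big[(1/a_j^++e_\kappa)(1/a_j^-+e_\kappa)\big].
\]
The oscillations of $\bar\sigma$ over the intervals sum to at most $2$. Choose $b$ close to $2$, then $\delta$ small, then $\kappa$ large. The right side is then within $\epsilon d/4$ of
\[
r\sum_{i=1}^p\log(4-\theta^2\bar\sigma_i^2)=d\,\Lambda(\theta)+o(d).
\]

\textit{Step 4: Concentration.} The expected Frobenius distance between $M$ and $Q+\epsilon I-\theta\B(G/\sqrt p)$ is $O(r)$. The expected values of $\Phi$ at these two matrices thus differ by $O(r\sqrt d)=o(d)$. So the quantity in the lemma has mean at least $d(\Lambda(\theta)-\epsilon/2)$ for large $n$. It is a $(2r/\epsilon)$-Lipschitz function of $G$, and $d/r\ge n$. Gaussian concentration finishes the proof. \qed

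\subsection{Proof of Lemma \ref{lem:thick}}\label{app:thick}
Let $h(G)=G-P_\C(G)$. This map is the $1$-Lipschitz gradient of the convex function $\frac12\dist^2(\cdot,\C)$, so $0\preceq\nabla h\preceq I$ almost everywhere. Let $\Delta^{(j)}$ be the squared $L^2$ norm of its Hermite component of degree $j$, so that $\sum_{j\ge0}\Delta^{(j)}=\Delta$.

Put $\tau=\sqrt{\theta^2-\xi^2}$ and $\bar h(G)=\Ex_{G''}h(\tau G+\sqrt{1-\tau^2}\,G'')$, with $G''$ an independent copy of $G$. Convexity of $\C$ gives $\tau G-\bar h(G)\in\C$. The operator $N=\tau^{-1}\nabla\bar h$ satisfies $0\preceq N\preceq I$. The smoothing multiplies the component of degree $j$ by $\tau^j$, so
\begin{equation}\label{eq:herm}
\Ex\|\bar h\|_F^2=\sum_{j\ge0}\tau^{2j}\Delta^{(j)},\qquad\Ex\|N\|_F^2=\sum_{j\ge1}j\tau^{2j-2}\Delta^{(j)}.
\end{equation}

Take another independent copy $G'$ and set $Y=(\tau G-\bar h(G)+\xi G')/\theta$. The matrices $G_1=(\tau G+\xi G')/\theta$ and $G_2=(\xi G-\tau G')/\theta$ are independent and standard Gaussian. Given $G_2$,
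\[
Y=G_1-\theta^{-1}\bar h\big((\tau G_1+\xi G_2)/\theta\big)
\]
is a diffeomorphic image of $G_1$, with derivative $I-\gamma N$, where $\gamma=\tau^2/\theta^2<1$. A change of variables, Gaussian integration by parts in $G_1$, and convexity of relative entropy give
\[
D\big(\mathrm{law}(Y)\,\|\,\mathrm{law}(G)\big)\le\frac{\Ex\|\bar h\|_F^2}{2\theta^2}+\Ex\tr\big[-\gamma N-\log(I-\gamma N)\big].
\]
For $x\in[0,1]$, the power series gives $-\gamma x-\log(1-\gamma x)\le x^2\log\frac1{1-\gamma}=2x^2\log(\theta/\xi)$. By \eqref{eq:herm}, the relative entropy is at most
\[
\frac{\Delta^{(0)}}{2\theta^2}+\Big(\frac12+2c_\theta\log\frac\theta\xi\Big)\sum_{j\ge1}\Delta^{(j)}\le\beta\Delta .
\]
We have $\theta Y\in\C+3\xi\sqrt p\,\mathbb B$ whenever $\|G'\|\le3\sqrt p$, which has probability $1-o(1)$. The claim follows from \eqref{eq:dp}. \qed

\subsection{Proof of Proposition \ref{prop:nec}}\label{app:nec}
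\textit{Global minimizers are negligible.} Suppose $\mathcal Z=\arg\min f$ is nonempty. Its interior points are never recovered, since $m<n^2$. At a boundary point, $\dist(\cdot,\mathcal Z)$ has a nonzero subgradient $W$. At almost every point of $\mathcal Z\cap\M$, the gradient and Hessian of this distance along $\M$ vanish. There \eqref{eq:sub} would give $W\in T^\perp$ and $\B(W)\preceq0$, which forces $W=0$ because $\B(W)$ is traceless. So we may assume that $X$ is regular and $0\notin\partial f(X)$.

\textit{Rank-consistent recovery.} On this event, the closed convex sets $\{Z:f(Z)\le f(X),\ \|\A(Z)-y\|_2\le\varepsilon\}$ decrease to $\{X\}$. Hence $\mathsf P_f(\varepsilon)$ has solutions $X_\varepsilon$, and $X_\varepsilon\to X$. Slater's condition provides $\lambda_\varepsilon\ge0$ with
\[
\lambda_\varepsilon\A^*\A(X-X_\varepsilon)\in\partial f(X_\varepsilon).
\]
In particular, $X_\varepsilon\neq X$. Along a subsequence, these subgradients converge to some $Y\in\partial f(X)$, and $(X-X_\varepsilon)/\|X-X_\varepsilon\|_F$ converges to some $D$. Since $X_\varepsilon$ has rank $r$, we have $D\in T$, so $\A^*\A D\ne0$ almost surely. Thus $Y$ is a multiple of $\A^*\A D$. As $P_TY=E$, it follows that $Y=\A^*\nu_0$, and that $E\ne0$.

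By \eqref{eq:ls}, the event $G\in(\chi/\|E\|_F)\C$ has probability at least $\eta$. Also, $\mathbb P\{\chi^2>m-d+d^{2/3}\}\le\eta/2$ for large $n$. Conditioning on $\chi$ yields a deterministic $t>0$ with $u_t^2\le ad+o(d)$ and $\mathbb P\{G\in t\C\}\ge\eta/2$. The variable $\dist(G,t\C)$ has variance at most one and vanishes with probability at least $\eta/2$. Therefore $\Delta_t\le1+2/\eta$.

\textit{Exact recovery.} In this part, $G$ is $n\times n$. Let $\mathcal D$ be the set of unit vectors in the polar of the closed cone generated by $\partial f(X)$. That polar contains the subspace $T\cap E^\perp$, so
\[
\max_{Z\in\mathcal D}\langle G,Z\rangle=\min_{t\ge0}\psi_G(t),\qquad\psi_G(t):=\dist(G,t\,\partial f(X)).
\]
Gordon's min--max inequality \cite{Gordon} states that
\[
\Ex\min_{\|\nu\|_2=1}\max_{Z\in\mathcal D}\langle\nu,\A Z\rangle\ge\Ex\max_{Z\in\mathcal D}\langle G,Z\rangle-\sqrt m .
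\]
If $X$ solves $\mathsf P_f(0)$, then $\A^*\nu\in\partial f(X)$ for some $\nu\ne0$, and the min--max is nonpositive. This happens with probability at least $\eta$, and the min--max is $1$-Lipschitz in $\A$. Hence $\Ex\min_t\psi_G(t)\le\sqrt m+O(1)$.

It remains to exchange the minimum and the expectation. Each $\psi_G$ is convex in $t$, and $\bar\psi=\Ex\psi_G$ is coercive. Let $t_0$ minimize $\bar\psi$, with value $\psi_0$. Let $[t_-,t_+]=\{t\ge0:\bar\psi(t)\le\psi_0+12\}$, with midpoint $t_1$. By Chebyshev's inequality, with probability at least $\frac34$ we have $|\psi_G-\bar\psi|\le4$ at all of $t_0,t_1,t_-,t_+$. On that event, $\psi_G(t_+)>\psi_G(t_0)$, and likewise at $t_-$ unless $t_-=0$. So $\psi_G$ attains its minimum in $[t_-,t_+]$. On this interval,
\[
\psi_G(t)\ge2\psi_G(t_1)-\psi_G(2t_1-t)\ge2(\psi_0-4)-(\psi_0+16)=\psi_0-24 .
\]
Since $\min_t\psi_G(t)$ has variance at most one, we get $\psi_0\le\sqrt m+O(1)$. Finally,
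\[
d+u_{t_0}^2+\Delta_{t_0}=\Ex\psi_G(t_0)^2\le\psi_0^2+1\le m+o(d).
\]
Here $t_0>0$, because $\Ex\psi_G(0)^2=n^2$. \qed

\subsection{Proof of Proposition \ref{prop:vol}}\label{app:vol}
By \eqref{eq:win}, we may take $t$ rational, so that all sets below can be taken measurable. By \eqref{eq:Q}, the matrix $Q_t$ satisfies the hypothesis of Lemma \ref{lem:det} whenever $\Delta_t=O(d)$.

\textit{Step 1: Slices.} Fix $a'>0$. We claim that the set of points admitting $t>0$ with $u_t^2\le a'd$ and $\Delta_t=O(d)$ has measure at most
\begin{equation}\label{eq:slice}
(a'/2)^{d/4}e^{o(d)}.
\end{equation}
Let $Q^{11}_t,Q^{22}_t$ be the diagonal blocks of $Q_t$. They are positive semidefinite, because they come from Hessians of $f$ along linear spaces. Suppose $Q_t\succeq\B(W)$ and $Q_t\succeq\B(W')$. Conjugating the second inequality by $\diag(I,-I)$ and averaging gives $Q_t^{11}\oplus Q_t^{22}\succeq\B((W-W')/2)$. Taking $W$ and $W'$ nearest to $G/\sqrt p$ and $-G/\sqrt p$ shows that $Q_t^{11}\oplus Q_t^{22}$ also satisfies the hypothesis of Lemma \ref{lem:det}. That lemma with $\theta=0$ shows that, for $i=1$ or $i=2$,
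\begin{equation}\label{eq:blk}
\Phi(Q_t^{ii}+\epsilon I)\ge\frac d2(\log2-\epsilon)>0 .
\end{equation}
Since $\mu$ is invariant under transposition, it suffices to treat the points with $i=1$.

Fix the row space, and let $E_1$ be the gradient of $f$ on the slice. Points with $E_1=0$ minimize $f$ on the slice. The slice Hessian vanishes at almost all of them, which contradicts \eqref{eq:blk}. So we may assume $E_1\ne0$. Inequality \eqref{eq:blk} persists when $t$ increases, and therefore holds whenever $t\|E_1\|_F\in[\sqrt{a'd},\sqrt{a'd}+1]$.

Apply Lemmas \ref{lem:area} and \ref{lem:dens} in the slice case over this range of $t$, with $q=\frac\epsilon2\sqrt p\,\|\cdot\|_F^2$ and $\theta^2=2a'$. The normal space is trivial, $k=d/2+o(d)$, and $\|\nabla F_t\|_F\le\sqrt k\,(\theta+K\epsilon+o(1))$. The conditional measure of our set is thus at most
\[
\exp\Big(-k\Big[\frac12-\log\theta+\log2-\epsilon-\frac{(\theta+K\epsilon)^2}{2\theta^2}\Big]+o(d)\Big).
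\]
Averaging over the row space and letting $\epsilon\downarrow0$ proves \eqref{eq:slice}.

Letting $a'\downarrow a$ gives the second term in the definition of $R_0$. Letting $a'\downarrow0$ shows that the points of $\K$ with $u_t<1$ have measure at most $e^{-c'd}$ for every fixed $c'$ and large $n$. We discard them.

\textit{Step 2: The full manifold.} Put $z=\sqrt{a/(4-a)}$ and $\theta=2z/(1+z^2)$. Then $\theta^2=a(4-a)/4<1$ and $a/\theta^2=1+z^2$. By \eqref{eq:Lam},
\begin{equation}\label{eq:id}
\frac12-\log\theta+\Lambda(\theta)-\frac a{2\theta^2}=-\log z=R^\star .
\end{equation}
Fix $\xi\in(0,\theta)$, and use Lemma \ref{lem:area} in the full case with $q=\sqrt p\,(3\xi\|\cdot\|_*+\frac\epsilon2\|\cdot\|_F^2)$. Then
\[
\nabla F_t=tE+\sqrt p\,(3\xi UV^T+\epsilon X),\qquad\partial F_t(X)=\nabla F_t+t\C+3\xi\sqrt p\,\mathbb B .
\]
For each $X\in\K$, restrict the inner integral to the window \eqref{eq:win}. The hypotheses on $u_t$ and $\Delta_t$ hold throughout this window, and its mass under $t\|E\|_F^2\,dt$ is at least $n^{-2}$. With $\zeta=3\xi+K\epsilon$,
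\begin{equation}\label{eq:grad}
\|\nabla F_t\|_F^2\le(u_t+\zeta\sqrt{pr})^2\le u_t^2+d\big(\sqrt{2a}\,\zeta+\zeta^2/2\big)+o(d).
\end{equation}

By Lemma \ref{lem:thick}, the event in Lemma \ref{lem:area} has probability at least $e^{-\beta\Delta_t-o(d)}$. Since $d=o(n^2)$, the same bound holds for its intersection with the event of Lemma \ref{lem:det} for $Q_t$. On $\M$, the Hessian of $\frac12\|\cdot\|_F^2$ is $I$, because $X\in T$. The Hessian of $\|\cdot\|_*$ is positive semidefinite, by \eqref{eq:sub} with $W=0$. Applying \eqref{eq:sub} also to $tf+3\xi\sqrt p\,\|\cdot\|_*$, we find that on the intersection
\[
M\succeq\epsilon\sqrt p\,I,\qquad\iota^*M\iota/\sqrt p\succeq Q_t+\epsilon I-\theta\B(G/\sqrt p).
\]
So Lemma \ref{lem:dens} applies there, with $\Phi(\iota^*M\iota/\sqrt p)\ge d(\Lambda(\theta)-\epsilon)$.

Suppose that
\begin{equation}\label{eq:cond}
\beta\Delta_t\le\frac{\Delta_t}{2\theta^2}+o(d).
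\end{equation}
Insert the preceding bounds into Lemma \ref{lem:area}, use \eqref{eq:budget}, \eqref{eq:id} and \eqref{eq:grad}, and let $\epsilon\downarrow0$. The result is
\begin{equation}\label{eq:fin}
\liminf_{n\to\infty}\Big(-\frac1d\log\mu(\K)\Big)\ge R^\star-\frac{3\sqrt{2a}}{2\theta}\cdot\frac\xi\theta-\frac94\Big(\frac\xi\theta\Big)^2 .
\end{equation}

\textit{Step 3: The choice of $\xi$.} If $\Delta_t=o(d)$, then \eqref{eq:cond} holds for every $\xi$. Letting $\xi\downarrow0$ gives the exponent $R^\star$.

In general, suppose first that $a\le\frac12$. Then $\theta^2\le a\le\frac12$ and $c_\theta=1$. Choose $\xi/\theta=\exp(\frac14-\frac1{4\theta^2})<1$. This makes $\beta=1/(2\theta^2)$, so \eqref{eq:cond} holds. Since $2a/\theta^2\le16/7$, the loss in \eqref{eq:fin} is at most
\[
(2.27+2.25)\,e^{1/4}e^{-1/(4a)}<6e^{-1/(4a)} .
\]
For $a>\frac12$, the number $R^\star-6e^{-1/(4a)}$ is negative and there is nothing to prove. This gives the first term in the definition of $R_0$. \qed

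\subsection{Proof of Proposition \ref{prop:ach}}\label{app:ach}
\textit{The certificate.} Put $L=wP_{\Ut}+P_{\Ut^\perp}$ and $f=f_{\Ut,w}$. Let $LX=\hat U\hat\Sigma\hat V^T$ be a reduced singular value decomposition. The chain rule gives
\[
\partial f(X)=E+\{W\in T^\perp:\|L^{-1}W\|\le1\},\qquad E=L\hat U\hat V^T\in T .
\]
Let $s_i\le s$ be the sines of the principal angles. Then
\[
\|E\|_F^2=\tr\big[(U^TL^2U)^{-1}U^TL^4U\big]=\sum_{i=1}^r\frac{w^4(1-s_i^2)+s_i^2}{w^2(1-s_i^2)+s_i^2}\le2w^2r,
\]
because each term increases with $s_i$ and equals $2w^2$ at $s_i=s$.

Let $\Theta$ be the positive square root of $U_\perp^TL^{-2}U_\perp=I+s^{-1}U_\perp^TP_{\Ut}U_\perp$. Then $\Theta^2\preceq2I$, and $\Theta$ is the identity on the orthogonal complement of an $r$-dimensional subspace. Write $x=(x_1,x_2)$ for the components in that subspace and in its complement. For any $x,x'$ and unit vectors $v,v'$,
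\begin{align*}
&\|x-x'\|_2^2+\big\|\|x\|_2v-\|x'\|_2v'\big\|_2^2-\|xv^T-x'v'^T\|_F^2\\
&\qquad=(\|x\|_2-\|x'\|_2)^2+2\big(\|x\|_2\|x'\|_2-\langle x,x'\rangle\big)\big(1-\langle v,v'\rangle\big)\ge0 .
\end{align*}
With independent standard Gaussian vectors $g,g'\in\R^p$, the Sudakov--Fernique inequality therefore gives
\begin{align*}
\Ex\|\Theta G\|&\le\Ex\max_{\|x\|_2=1}\big(\langle g,\Theta x\rangle+\|g'\|_2\|\Theta x\|_2\big)\\
&\le\sqrt{2r}+\Ex\max_{\|x_2\|_2\le1}\Big(\|g\|_2\|x_2\|_2+\|g'\|_2\sqrt{2-\|x_2\|_2^2}\Big)\le\sqrt{2r}+2\sqrt p .
\end{align*}
The last step uses the Cauchy--Schwarz inequality. By \eqref{eq:ls} and concentration, with probability $1-o(1)$ we have $\A^*\nu_0=E+W$ with
\[
\|L^{-1}W\|^2\le(1+o(1))\frac{2w^2r\cdot4p}{m-d}=\frac{4w^2}{\rho-1}+o(1)<1 .
\]
A strict dual certificate and injectivity on the tangent space imply uniqueness for the nuclear norm \cite[Lemma 2.3]{CR}. Applied to $LX$ and the operator $Z\mapsto\A(L^{-1}Z)$, this proves exact recovery.

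\textit{Rank consistency.} Let $\nu_\varepsilon$ solve the dual of $\mathsf P_f(\varepsilon)$, which maximizes $\langle y,\nu\rangle-\varepsilon\|\nu\|_2$ subject to $\|L^{-1}\A^*\nu\|\le1$. We have $\langle y,\nu_\varepsilon\rangle\le f(X)=\langle y,\nu_0\rangle$. Comparing objective values then gives $\|\nu_\varepsilon\|_2\le\|\nu_0\|_2$ and $\langle y,\nu_\varepsilon\rangle\to f(X)$ as $\varepsilon\downarrow0$. Any limit point $\nu$ satisfies $\A^*\nu\in\partial f(X)$, hence $P_T\A^*\nu=E$. By minimality of $\nu_0$, we conclude that $\nu_\varepsilon\to\nu_0$.

So for small $\varepsilon$, the matrix $L^{-1}\A^*\nu_\varepsilon$ has at most $r$ singular values equal to one. It is a subgradient of the nuclear norm at $LX_\varepsilon$ for every solution $X_\varepsilon$, so $X_\varepsilon$ has rank at most $r$. The solutions converge to $X$, as in Appendix \ref{app:nec}, so their rank is exactly $r$. This proves (a).

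\textit{Part (b).} In coordinates adapted to $\Ut$, a uniform subspace is the range of a standard Gaussian matrix with blocks $G_1\in\R^{r\times r}$ and $G_2\in\R^{p\times r}$. Fix $s'<s$, and replace these blocks by $G_1+\sqrt{(1-s'^2)n}\,I$ and $s'G_2$. The new law has relative entropy
\[
\frac{nr}2(1-s'^2)+\frac{pr}2\big(s'^2-1-\log s'^2\big)=\frac d2\log\frac1{s'}+o(d)
\]
with respect to the old one. Under the new law, the largest sine converges to $s'$ in probability, since $r=o(n)$. Apply \eqref{eq:dp} and let $s'\uparrow s$. \qed

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:frac}}\label{app:thm}
The upper bounds in Theorem \ref{thm:frac} follow from Propositions \ref{prop:nec} and \ref{prop:vol}. The condition $\rho>1+4s/(1+s)$ is equivalent to $s<e^{-2R^\star}$. Letting $s\uparrow e^{-2R^\star}$ in Proposition \ref{prop:ach} gives the lower bounds.

For Theorem \ref{thm:rate}(a), choose $s$ with $e^{-2R}<s<e^{-2R^\star}$, and draw $\lfloor e^{Rd}\rfloor$ independent uniform subspaces. The probability that none is $s$-close to the column space of $X$ is at most $\exp(-e^{Rd-o(d)}s^{d/2})$, which tends to zero. Some fixed codebook does at least as well. Proposition \ref{prop:ach}(a) completes the argument.

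For (b), the success probability is at most $\eta+\mathbb P\{X\in\K^{\rm rc}_{f_S}\}$. Under the product of the marginal laws of $X$ and $S$, the latter event has probability at most $e^{-R^\star d+o(d)}$, by Theorem \ref{thm:frac}. By \eqref{eq:dp}, its probability under the joint law is at most
\[
\frac{I(X;S)+\log2}{R^\star d-o(d)}\le\frac R{R^\star}+o(1).
\]
For a digital scheme, a union bound over the values of $S$ gives $e^{(R-R^\star)d+o(d)}$ instead. Letting $\eta\downarrow0$ proves (b). The same argument with $\K^{\rm ex}_{f_S}$ and $R_0$ proves (c). \qed

\end{document}
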